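# Semidefinite Programs: Reoptimization along a Branch at the Cost of a Single Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Nagel proposed non-interior methods with a view to the sequences of semidefinite programs that arise in branch-and-bound. This paper shows that one whole branch can be processed at about the classical cost of one program. Linearly independent equations are added one at a time, adaptively, to a program of order $n$ with a known strictly feasible dual point, until there are $m$ equations. At each node, our methods either certify that the bound reaches a given cutoff up to $\varepsilon$, or return a primal-dual pair with $X\succeq-\varepsilon I$ whose duality gap is at most a fraction $\gamma$ of the distance to the cutoff. Up to logarithmic factors, all nodes together cost $(m+n)^2n^2/\gamma$ operations for arbitrary data. For constraint matrices of bounded rank, a randomized method with $X$ in implicit form needs $\sqrt n\,(m+n)^3/\gamma$ operations. For fixed $\gamma$, a branch of $n$ Max-Cut relaxations thus costs about $n^{3.5}$, the usual interior-point bound for its root alone. The counts refer to exact real arithmetic and classical matrix multiplication. For a full tree they give one solve per leaf.

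**Key Words.** Semidefinite programs, warm starts, branch-and-bound, rank-one updates, amortized complexity.

## 1 Introduction

We consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,k),\quad X\succeq0, \tag{1}$$

with symmetric $n\times n$ matrices $C,A_i$, and its dual

$$\max\ b^T\lambda\quad\text{s.t.}\quad S(\lambda):=C-\sum_{i=1}^k\lambda_iA_i\succeq0. \tag{2}$$

The number $k$ of equations grows from $m_0\ge1$ to $m$. We call the program with $k=m_0$ the *root*, each program a *node*, and the sequence a *branch*. Each equation is revealed only after the previous node has been answered, and it may depend on all earlier answers. Dives in branch-and-bound and cutting-plane loops have this form.

Kanzow and Nagel [10] suggested that their smoothing-type method should suit such sequences, since its starting point need not be strictly feasible. They also identified the matrix square root as the expensive part of an iteration. Polynomial complexity of a smoothing method for one program has since been proved by Dai et al. [5]. The present paper addresses the cost of the sequence.

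Warm starts for interior-point methods are studied in [4, 7, 16, 19]. The guarantees there need a small change of the data or a small initial residual, and a branching decision provides neither. Methods designed for combinatorial relaxations appear in [1, 3, 8]. The fast algorithms in [9, 17, 20] treat one program. Cutting-plane methods [13], run in the space of the matrices $X$, can follow a shrinking feasible set, but at a cost of order $n^6$.

We make no assumption on the size of the changes, and we need neither a primal interior point nor nondegeneracy nor strict complementarity. We do assume linearly independent equations and a strictly feasible dual point at the root. Each node is solved in the sense of Definition 2.2, which has a relative accuracy $\gamma$ and a tolerance $\varepsilon$. With $L$ the logarithmic quantity in (3), the results are as follows.

* For arbitrary data, $O(nL/\gamma)$ rank-one pivots and damped Newton steps suffice for the whole branch, however many nodes it has. The total work is $O((m+n)^2n^2L/\gamma)$ (Theorem 4.3). For $m\ge n$, this is the cost of assembling $O(L/\gamma)$ dense Newton systems. If there are also $\Omega(m)$ nodes, the amortized cost of a node is that of reading the data $O(L/\gamma)$ times.
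* If the $A_i$ are given in factored form with bounded rank, a randomized method needs $O(\sqrt n\,(m+n)^3L^2/\gamma)$ operations for a constant failure probability (Theorem 6.3). It returns $X$ in implicit form. For fixed $\gamma$, this is the usual bound for one interior-point solve, times one more logarithm.

For a Max-Cut branch, the second bound is about $n^{3.5}$, whereas $n$ interior-point solves cost about $n^{4.5}$. We are not aware of earlier bounds of this kind for semidefinite programs.

The methods are not those of [10], but they use the same linear systems. For the smoothed minimum function, the matrix of system (56) in [10] has the entries $A_i\bullet WA_jW$, where

$$2\tau W=X-S+\big((X-S)^2+4\tau^2I\big)^{1/2}.$$

We keep this form, and we also allow the primal estimate to be indefinite. However, $W$ is now an independent variable that is changed by rank-one updates, and no matrix square root is formed.

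Several ideas are borrowed. Charging all reoptimizations to one potential is familiar from analytic center cutting-plane methods [6]. The closest precedent is the incremental flow algorithm of van den Brand, Liu and Sidford [2]. On its own, this idea leaves at least one full Newton step per node. Partial updating of a scaling goes back to Karmarkar [11] and was used for one semidefinite program in [9]. The linear solver in Section 6 is a variant of the adaptive preconditioning of Vladu [18], with the order-preserving rank-one update analyzed in [15]. What we add is a quadratic model in which every change of $W$ increases the potential. With a large curvature in this model, $W$ decreases monotonically except at about $\sqrt n$ restarts.

Section 2 introduces the model, and Section 3 bounds the total increase of the potential. Section 4 treats arbitrary data. Sections 5 and 6 describe and analyze the method for constraints of bounded rank. Section 7 applies it to Max-Cut, and Section 8 discusses the limitations.

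We write $A\bullet B=\operatorname{tr}(AB^T)$, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For the equations currently present, $\mathcal A(X)=(A_i\bullet X)_i$ and $\mathcal A^*\lambda=\sum_i\lambda_iA_i$. A new equation starts with multiplier zero, and $\lambda^0$ below is padded with zeros accordingly. We count exact real operations, including scalar square roots. In Section 4 a spectral decomposition is counted, as usual, as $O(n^3)$ operations.

## 2 A Quadratic Model of the Barrier Problem

Fix a cutoff $U\in\mathbb R$, such as the value of an incumbent, and numbers $\gamma,\varepsilon\in(0,1]$.

**Assumption 2.1**

(a) *The matrices $A_1,\dots,A_m$ are linearly independent. In particular, $m\le n^2$.*

(b) *A root vector $\lambda^0$ and a number $\sigma\in(0,1]$ with $S^0:=S(\lambda^0)\succeq\sigma I$ are known.*

Part (b) is easily met if the root equations fix the trace of $X$. We also suppose that $b^T\lambda^0<U-\varepsilon$, since otherwise there is nothing to do.

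**Definition 2.2** *A node is* pruned *by $\lambda$ if $S(\lambda)\succ0$ and $b^T\lambda\ge U-\varepsilon$. It is* settled *by $(X,\lambda)$ if*

$$\mathcal A(X)=b,\qquad X\succeq-\varepsilon I,\qquad S(\lambda)\succ0,\qquad C\bullet X-b^T\lambda\le\gamma\,(U-b^T\lambda).$$

In both cases $b^T\lambda$ is a valid lower bound for (1). The branch ends when a node is pruned. We allow slightly negative eigenvalues in $X$ because a branching equation usually destroys the primal interior.

Define

$$g(\lambda):=U-b^T\lambda+\varepsilon\operatorname{tr}S(\lambda),\qquad g^0:=g(\lambda^0),\qquad L:=\log_2\frac{4ng^0}{\gamma\varepsilon\sigma}. \tag{3}$$

Note that $g^0>\varepsilon$. We maintain a level $\rho>0$ and put $\mu:=\gamma\rho/(3n)$.

The state of our methods includes $\lambda$ and a nonsingular matrix $R$. We use the abbreviations

$$S:=S(\lambda),\qquad W:=RR^T,\qquad E:=R^TSR-I,\qquad H_{ij}:=A_i\bullet WA_jW.$$

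The matrix $H$ is positive definite by Assumption 2.1(a). For a constant $K\ge4$, our model of $\log\det S$ is

$$\psi(\lambda,R):=-\log\det W+\operatorname{tr}E-\frac K2\|E\|_F^2. \tag{4}$$

It is a concave quadratic function of $\lambda$, and it equals $\log\det S$ if $E=0$.

**Lemma 2.3** *If $\|E\|_2\le1/2$, then $S\succ0$ and $\psi(\lambda,R)\le\log\det S-\frac K4\|E\|_F^2$.*

**Proof.** We have $\log\det S=-\log\det W+\log\det(I+E)$. Apply the inequality $\log(1+e)\ge e-e^2$, valid for $|e|\le1/2$, to the eigenvalues of $E$, and use $K/2-1\ge K/4$. $\square$

The next result gives the primal certificate.

**Lemma 2.4** *Let $S\succ0$ and $\rho\le g(\lambda)$. Suppose that $Y\succeq0$ satisfies*

$$\mathcal A(RYR^T)=\frac{b+\varepsilon\mathcal A(I)}{\mu},\qquad Y\bullet(I+E)\le3n. \tag{5}$$

*Then $X:=\mu RYR^T-\varepsilon I$ and $\lambda$ settle the node.*

**Proof.** Clearly $\mathcal A(X)=b$ and $X\succeq-\varepsilon I$. Moreover,

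$$C\bullet X-b^T\lambda=X\bullet S\le3n\mu-\varepsilon\operatorname{tr}S\le\gamma g(\lambda)-\varepsilon\operatorname{tr}S\le\gamma(U-b^T\lambda).\qquad\square$$

## 3 One Budget for the Whole Branch

Both methods use a potential of the form

$$\Phi:=\psi(\lambda,R)-\frac{g(\lambda)}\mu-\pi, \tag{6}$$

where $\pi\ge0$ is a penalty term. In Section 4 it is zero. Both start from

$$\lambda=\lambda^0,\qquad RR^T=(S^0)^{-1},\qquad\rho=g^0,\qquad\pi=0, \tag{7}$$

and run the following test before each step.

**Test.** *If $b^T\lambda\ge U-\varepsilon$: STOP. Otherwise halve $\rho$, and with it $\mu$, until $\rho\le g(\lambda)$.*

The *gain* of a step is the increase of $\Phi$ that it causes, with $\mu$ held fixed. Adding an equation with multiplier zero does not change $\Phi$. For this reason the number of nodes does not occur in the following bound.

**Proposition 3.1** *Suppose that a method starts from (7), maintains $\|E\|_2\le1/2$, and takes only steps with nonnegative gain. Whenever the Test is passed without a STOP, the sum of all gains so far is at most*

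$$\Gamma:=4nL/\gamma.$$

*Furthermore, at these times*

$$\operatorname{tr}S\le\frac{2g^0L}{\gamma\varepsilon},\qquad\frac{\gamma\varepsilon}{6n}<\mu\le\frac{g^0}{3n}. \tag{8}$$

**Proof.** If the Test does not stop, then $g:=g(\lambda)>\varepsilon+\varepsilon\operatorname{tr}S$. Hence $\rho$ is halved only when $\varepsilon<g<\rho$. This gives the bounds on $\mu$, and it shows that there are at most $1+\log_2(g^0/\varepsilon)$ halvings. Each halving lowers $\Phi$ by $g/\mu<3n/\gamma$.

Initially, $\Phi\ge n\log\sigma-3n/\gamma$. At the current state, Lemma 2.3 and $\operatorname{tr}S\le g/\varepsilon$ give

$$\Phi\le n\log\frac g\varepsilon-\frac{3ng}{g^0}\le n\log\frac{g^0}\varepsilon-\frac{2ng}{g^0}.$$

If $\Sigma$ denotes the sum of the gains, it follows that

$$\Sigma+\frac{2ng}{g^0}\le n\log\frac{g^0}{\varepsilon\sigma}+\frac{3n}\gamma\Big(2+\log_2\frac{g^0}\varepsilon\Big)\le\Gamma.$$

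Thus $\Sigma\le\Gamma$ and $g\le2g^0L/\gamma$, which also bounds $\operatorname{tr}S$. $\square$

## 4 A Pivoting Method for Arbitrary Data

In this section $K=4$ and $\pi=0$. The gradient of $\Phi$ with respect to $\lambda$ is

$$r=\frac{b+\varepsilon\mathcal A(I)}\mu-\mathcal A\big(R(I-4E)R^T\big),$$

and the Hessian is $-4H$.

**Algorithm 4.1**

**(S.0)** *(Initialization)* Start from (7).

**(S.1)** Run the Test.

**(S.2)** *(Pivot)* If $Eu=eu$ for some unit vector $u$ and some $|e|>1/8$, set

$$R\leftarrow R\big(I+((1+e)^{-1/2}-1)uu^T\big)$$

and go to (S.1).

**(S.3)** *(Newton step)* Solve $4H\Delta\lambda=r$. Put $\Delta E:=-R^T(\mathcal A^*\Delta\lambda)R$ and $\nu:=\|\Delta E\|_F$. If $\nu>1/8$, set $\lambda\leftarrow\lambda+\Delta\lambda/(8\nu)$ and go to (S.1).

**(S.4)** *(Next node)* Return $\lambda$ and $X:=\mu R\big(I-4(E+\Delta E)\big)R^T-\varepsilon I$. Read the next equation, if there is one, and go to (S.1).

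Nothing is reset in (S.4). As in the dual simplex method, the dual iterate stays feasible, and the work on the next node continues from it.

**Proposition 4.2** *Under Assumption 2.1, every pair returned in (S.4) settles its node, and a STOP prunes its node. The total number of pivots and Newton steps is at most $256\,nL/\gamma+1$.*

**Proof.** A pivot replaces the eigenvalue $e$ of $E$ by zero and leaves the others unchanged. A Newton step is taken only if $\|E\|_2\le1/8$, and it changes $E$ by a matrix of Frobenius norm $1/8$. Thus $\|E\|_2\le1/4$ and $S\succ0$ throughout.

The gain of a pivot is

$$\log(1+e)-e+2e^2\ge e^2>1/64.$$

Since $\nu^2=\Delta\lambda^TH\Delta\lambda$, a Newton step of length $t=1/(8\nu)<1$ has the gain

$$4t\nu^2-2t^2\nu^2\ge2t\nu^2>1/32.$$

The bound on the number of steps now follows from Proposition 3.1.

In (S.4), the matrix $Y:=I-4(E+\Delta E)$ satisfies $0\preceq Y\preceq2I$, so that $Y\bullet(I+E)\le3n$. The equation in (5) is equivalent to $4H\Delta\lambda=r$. Hence Lemma 2.4 applies. $\square$

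**Theorem 4.3** *Under Assumption 2.1, Algorithm 4.1 settles or prunes all nodes of an adaptively chosen branch in a total of*

$$O\big((m+n)^2n^2L/\gamma\big)$$

*operations.*

**Proof.** We store $R$, the matrices $\hat C:=R^TCR$ and $\hat A_i:=R^TA_iR$, and $H^{-1}$. Since $m\le n^2$, the initialization costs $O(mn^3+m^2n^2)$. From these data, $E$, $r$, $\Delta\lambda$, $\Delta E$, a spectral decomposition of $E$, and $X$ are obtained in $O(mn^2+n^3)$ operations. The same bound holds for adding an equation, which requires one new matrix $\hat A_i$ and one bordering of $H^{-1}$.

A pivot changes $R$, $\hat C$ and each $\hat A_i$ by a matrix of rank at most two, at a total cost of $O(mn^2)$. Let $\theta:=-e/(1+e)$, and let $P\in\mathbb R^{m\times n}$ have the rows $(\hat A_iu)^T$, formed before the pivot. The new $W$ is $R(I+\theta uu^T)R^T$, and therefore the new $H$ is

$$H+P\big(2\theta I+\theta^2uu^T\big)P^T.$$

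The Woodbury formula updates $H^{-1}$ in $O(m^2n+mn^2+n^3)$ operations. There are $O(nL/\gamma)$ steps and at most $m$ nodes, which gives the result. $\square$

## 5 A Method for Constraints of Bounded Rank

In Max-Cut relaxations we have $m=O(n)$, and a full Newton step costs only $O(n^3)$. A pivot is no cheaper, because a rank-one change of $W$ changes $H$ by a matrix of rank up to $n$. We therefore modify the method so that $W$, and hence $H$, decreases monotonically for long periods. A preconditioner for a decreasing matrix is cheap to maintain.

From now on

$$K:=4\sqrt n.$$

We also store a symmetric matrix $D$ that follows $E$ by updates of rank two, and we put

$$M:=E-D,\qquad\pi:=\frac K2\|M\|_F^2,\qquad G:=I-KD.$$

The gradient of $\Phi$ with respect to $\lambda$ is now

$$r=\frac{b+\varepsilon\mathcal A(I)}\mu-\mathcal A(RY_0R^T),\qquad Y_0:=I-KE-KM=G-2KM, \tag{9}$$

and the Hessian is $-2KH$.

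Spectral decompositions are replaced by the power method, cf. [12]. For $P\succeq0$, let $\mathrm{POWER}(P)$ be the unit vector in the direction of $P^qx$, where $x$ is a fresh uniformly random unit vector. If $P^qx=0$, we return $x$. The call is *successful* if its result $z$ satisfies $z^TPz\ge\frac23\|P\|_2$.

**Lemma 5.1** *A call fails with probability at most $3\sqrt n\,(3/4)^q$.*

**Proof.** Assume $P\neq0$, and let $x_1$ be the component of $x$ along a top eigenvector. The part of $z$ that belongs to eigenvalues below $\frac34\|P\|_2$ has norm at most $(3/4)^q/|x_1|$. If this is at most $1/3$, then $z^TPz\ge\frac34\cdot\frac89\|P\|_2$. Finally, $\operatorname{Prob}(|x_1|\le t)\le t\sqrt n$. $\square$

**Algorithm 5.2**

**(S.0)** *(Initialization)* Start from (7) with $D=0$.

**(S.1)** Run the Test.

**(S.2)** *(Restart)* If $\|E\|_F>1/4$, put $\theta:=\mu/(128g^0)$ and set $\lambda\leftarrow(1-\theta)\lambda+\theta\lambda^0$. Compute $R$ with $RR^T=S(\lambda)^{-1}$ by a Cholesky factorization, set $D\leftarrow0$, and go to (S.1).

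**(S.3)** *(Tracking step)* Let $z:=\mathrm{POWER}(M^2)$. If $\|Mz\|_2\ge1/(32K)$, set

$$D\leftarrow D+M-(I-zz^T)M(I-zz^T)$$

and go to (S.1).

**(S.4)** *(Pivot)* Let $z:=\mathrm{POWER}(G^{-1})$ and $u:=G^{-1}z/\|G^{-1}z\|_2$. If $u^TGu\le3/4$, put $\eta:=1/(32K)$ and $T:=I-\eta uu^T$, set

$$R\leftarrow RT,\qquad D\leftarrow T(I+D)T-I,$$

and go to (S.1).

**(S.5)** *(Inexact Newton step)* Find $\Delta\lambda$ and a symmetric matrix $F$ such that, with $\Delta E:=-R^T(\mathcal A^*\Delta\lambda)R$ and $\nu:=\|\Delta E\|_F$,

$$2KH\Delta\lambda+\mathcal A(RFR^T)=r,\qquad\|F\|_F\le K\nu/2. \tag{10}$$

If $\nu>1/(32K)$, set $\lambda\leftarrow\lambda+\Delta\lambda/(32K\nu)$ and go to (S.1).

**(S.6)** *(Next node)* Return $\lambda$ and $X:=\mu R(Y_0-2K\Delta E+F)R^T-\varepsilon I$. Read the next equation, if there is one, and go to (S.1).

The update in (S.3) is Powell's symmetric rank-two formula [14]. For the rest of this section, we assume that all calls of POWER are successful.

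If the algorithm reaches (S.4), then $\|M\|_2\le\sqrt{3/2}/(32K)$, so that

$$\|E\|_F\le1/4,\qquad K\|M\|_2\le1/16. \tag{11}$$

In (S.4), the Cauchy–Schwarz inequality gives

$$u^TGu=\frac{z^TG^{-1}z}{\|G^{-1}z\|_2^2}\le\frac1{z^TG^{-1}z}\le\frac32\lambda_{\min}(G),$$

provided that $G\succ0$. If the algorithm reaches (S.5), we therefore also have

$$G\succ\tfrac12I. \tag{12}$$

The next lemma shows that $G\succ0$ always holds.

**Lemma 5.3** *Throughout the algorithm,*

$$\|E\|_F\le\tfrac12,\qquad K\|M\|_2\le\tfrac3{32},\qquad KE\preceq\tfrac{19}{32}I.$$

*Consequently, $S\succ0$ and $G=I-KE+KM\succeq\frac5{16}I$.*

**Proof.** We use induction. At the start and after a restart, $E=M=0$. A tracking step leaves $E$ unchanged and replaces $M$ by $(I-zz^T)M(I-zz^T)$.

A pivot replaces $M$ by $TMT$ and $\hat S:=I+E$ by $T\hat ST$. Since $\|T\|_2\le1$ and $\hat S\succ0$, neither $\|M\|_2$ nor $\lambda_{\max}(E)$ increases. The change of $E$ is

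$$\Delta:=-\eta(uu^T\hat S+\hat Suu^T)+\eta^2(u^T\hat Su)uu^T.$$

By (11) we have $\|\hat S\|_2\le5/4$, and hence

$$\|\Delta\|_F\le\tfrac52\eta+\tfrac54\eta^2\le3\eta. \tag{13}$$

So $\|E\|_F\le1/2$ after the pivot.

Before a Newton step, (11) and (12) give $KE=I-G+KM\preceq\frac9{16}I$. The step adds the same matrix, of Frobenius norm $1/(32K)$, to $E$ and to $M$. All three bounds follow. $\square$

The following estimates are the reason for the large curvature $K$. A restart is the only step that can increase $W$, and it gains far more than the other steps.

**Lemma 5.4** *A restart has gain at least $K/128$. Tracking steps, pivots and Newton steps have gain at least $1/(2048K)$.*

**Proof.** *Restart.* By Lemma 2.3 and $\|E\|_F>1/4$, before the restart

$$\Phi\le\log\det S-g/\mu-K/64.$$

Afterwards $\Phi=\log\det S-g/\mu$ at the new $\lambda$. The move towards $\lambda^0$ lowers $\log\det S$ by at most $-n\log(1-\theta)\le2n\theta\le1/192$. Since $g$ is affine and positive, it raises $g/\mu$ by at most $\theta g^0/\mu=1/128$. The gain is therefore at least $(K-1)/64\ge K/128$.

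*Tracking step.* Only $\pi$ changes, and $\|M\|_F^2$ decreases by

$$2\|Mz\|_2^2-(z^TMz)^2\ge\|Mz\|_2^2\ge(32K)^{-2}.$$

*Pivot.* The penalty $\pi$ does not increase, because $\|TMT\|_F\le\|M\|_F$. Put $e:=u^TEu$. From $Ku^TDu\ge1/4$ and (11) we get $3/(16K)\le e\le1/4$. The change of $\psi$ is

$$-2\log(1-\eta)+\operatorname{tr}\Delta-K\,E\bullet\Delta-\frac K2\|\Delta\|_F^2.$$

Here $-2\log(1-\eta)\ge2\eta$ and $\operatorname{tr}\Delta\ge-2\eta(1+e)$. Also,

$$E\bullet\Delta=-2\eta\big(e+\|Eu\|_2^2\big)+\eta^2e(1+e)\le-2\eta e+\eta^2/2.$$

With (13) and $K\ge4$, the gain is at least

$$2\eta(K-1)e-5K\eta^2\ge\frac9{32}\eta-5K\eta^2=\frac1{256K}.$$

*Newton step.* By (10),

$$r^T\Delta\lambda=2K\nu^2-F\bullet\Delta E\ge\tfrac32K\nu^2.$$

For $t=1/(32K\nu)<1$, the gain is

$$t\,r^T\Delta\lambda-Kt^2\nu^2\ge tK\nu^2/2=\nu/64>1/(2048K).\qquad\square$$

**Proposition 5.5** *Under Assumption 2.1, and if all calls of POWER are successful, every pair returned by Algorithm 5.2 settles its node, and a STOP prunes its node. There are $O(\sqrt n\,L/\gamma)$ restarts and $O(n^{3/2}L/\gamma)$ other steps. Whenever (S.5) is reached,*

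$$w_-I\preceq W\preceq w_+I,\qquad\text{where } w_-:=2^{-2L},\quad w_+:=2^{L+8}. \tag{14}$$

**Proof.** The counts follow from Lemmas 5.3 and 5.4 and Proposition 3.1.

In (S.6), put $Y:=Y_0-2K\Delta E+F$. The equation in (5) follows from (9) and (10). We have $2K\nu\le1/16$ and $\|F\|_F\le1/64$. By (11) and (12),

$$Y=G-2KM-2K\Delta E+F\succeq\big(\tfrac12-\tfrac18-\tfrac1{16}-\tfrac1{64}\big)I\succ0.$$

Similarly, $\|Y-(I-KE)\|_2\le1/4$, and so

$$\operatorname{tr}Y\le\tfrac54n+K\sqrt n\,\|E\|_F\le\tfrac94n.$$

Since $I+E\preceq\frac54I$, we obtain $Y\bullet(I+E)\le3n$, and Lemma 2.4 applies.

Between restarts $W$ does not increase. Initially $\|W\|_2\le1/\sigma$, and after a restart (8) gives

$$\|W\|_2\le\frac1{\theta\sigma}\le\frac{768\,ng^0}{\gamma\varepsilon\sigma}\le w_+.$$

Finally, $R^TSR\succeq\frac12I$ and (8) imply

$$\lambda_{\min}(W)\ge\frac1{2\operatorname{tr}S}\ge\frac{2^{-L}}L\ge w_-.\qquad\square$$

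## 6 Arithmetic Complexity

We now bound the cost of Algorithm 5.2 under the following condition.

**Assumption 6.1** *Each $A_i$ is given in the form $\sum_{l=1}^ps_{il}a_{il}a_{il}^T$ with $s_{il}\in\mathbb R$ and $a_{il}\in\mathbb R^n$, where $p$ is a fixed constant. The matrix $C$ is arbitrary.*

The main task is to solve the systems (10) without factorizing $H$. The next lemma does this for all systems between two restarts.

**Lemma 6.2** *Let $w_\pm$ be as in (14) and put $\xi:=w_-/(8w_+)$. Suppose that $J$ systems $H_jx=c_j$ of order at most $m\le n^2$ arrive one at a time, with $w_-^2I\preceq H_j\preceq w_+^2I$. Suppose also that the order grows by at most one from each system to the next, and that the leading principal submatrix of $H_{j+1}$ with the order of $H_j$ is $\preceq H_j$. Then vectors $x_j$ with $\|c_j-H_jx_j\|_2\le\xi\|c_j\|_2$ can be computed in a total of $O((J+m)Lm^2)$ operations.*

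**Proof.** We drop the index $j$ and maintain a matrix $B$ with $0\prec B\preceq H^{-1}$, starting from $B=w_+^{-2}I$. When the order grows, we replace $B$ by

$$\operatorname{diag}\Big(\frac B{1+n^{-2}},\ \frac1{(1+n^2)w_+^2}\Big).$$

This preserves $B\preceq H^{-1}$, since every positive semidefinite block matrix satisfies

$$\begin{pmatrix}H_1&h\\h^T&h_0\end{pmatrix}\preceq\operatorname{diag}\big((1+n^{-2})H_1,\ (1+n^2)h_0\big).$$

All other updates will increase $B$. Hence $b_-I\preceq B\preceq w_-^{-2}I$ at all times, where $b_-:=1/(3(1+n^2)w_+^2)$.

For each system we start from $x=0$. Given the residual $v=c-Hx$, put $d:=Bv$ and distinguish two cases.

*Case 1: $d^THd\ge\frac13d^Tv$.* Replace $x$ by $x+d$. Since $HBH\preceq H$, the new residual $v_+$ satisfies

$$v_+^TBv_+=d^Tv-2d^THd+d^THBHd\le\tfrac23\,v^TBv.$$

*Case 2: $d^THd<\frac13d^Tv$.* Put $N:=H^{-1}-B\succeq0$ and $y:=d-BHd=NHd$, and replace $B$ by

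$$B_+:=B+\frac{yy^T}{y^THd}.$$

The denominator is $(Hd)^TN(Hd)$. It is positive, since otherwise $y=0$ and thus $Hd=v$, which is excluded in this case. The Cauchy–Schwarz inequality for $N$ gives $yy^T/(y^THd)\preceq N$, so $B_+\preceq H^{-1}$. Moreover,

$$\frac{\det B_+}{\det B}=1+\frac{y^TB^{-1}y}{y^THd}=\frac{d^Tv-d^THd}{d^THd-d^THBHd}>2.$$

As the update has rank one, $v^TBv$ grows at most by this same factor.

The quantity $\log\det(B/b_-)$ stays in an interval of length $O(mL)$, and an increase of the order lowers it by at most one. So its increases in Case 2 add up to $O(mL)$, and Case 2 occurs $O(mL)$ times. If these increases add up to $\Lambda$ during one system, then $O(\Lambda+L)$ iterations of Case 1 reach the required residual. In total there are $O((J+m)L)$ iterations, each of cost $O(m^2)$. $\square$

**Theorem 6.3** *Let Assumptions 2.1 and 6.1 hold, and let $\beta\in(0,1)$. Algorithm 5.2 can be implemented so that, with probability at least $1-\beta$, it settles or prunes all nodes of an adaptively chosen branch in a total of*

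$$O\Big(\sqrt n\,(m+n)^3\,\frac L\gamma\,\Big(L+\log\frac1\beta\Big)\Big)$$

*operations. Each $X$ is returned in an implicit form in which a product with a vector costs $O((m+n)n)$ operations.*

**Proof.** *Failure probability.* As long as all calls succeed, Proposition 5.5 bounds the number of passes through (S.1) by $O(n^{3/2}L/\gamma+m)$. The logarithm of this number is $O(L)$. Each call uses fresh randomness, so Lemma 5.1 holds conditionally on the past, even for adaptively chosen equations. By a union bound, $q=O(L+\log(1/\beta))$ suffices.

*Stored data.* We store $R$, $\hat C=R^TCR$, $D$ and $G^{-1}$. We also store the vectors $\hat a_{il}:=R^Ta_{il}$, all their inner products, and the numbers $\hat a_{il}^T\hat C\hat a_{il}$ and $\hat a_{il}^TD\hat a_{il}$. With $\hat A_i=R^TA_iR$, we have

$$H_{ij}=\sum_{l,l'}s_{il}s_{jl'}(\hat a_{il}^T\hat a_{jl'})^2,\qquad E=\hat C-\sum_i\lambda_i\hat A_i-I,\qquad Y_0=I-2KE+KD.$$

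Hence $H$, $r$ and $\|E\|_F$ are obtained in $O((m+n)^2)$ operations, and a product with $M$ costs $O((m+n)n)$.

A tracking step or a pivot changes $R$, $\hat C$, $D$ and $G$ by matrices of rank at most two. By Lemma 5.3, $G$ stays nonsingular, so $G^{-1}$ can be updated by the Woodbury formula. In a pivot, each $\hat a$ becomes $T\hat a$. The stored quadratic forms then change by the forms of $T^2\hat CT^2-\hat C$ and $T^2(I+D)T^2-T^2-D$, and both matrices have rank at most two. All these updates cost $O((m+n)^2)$, and so does the addition of an equation. A restart, like the initialization, recomputes the data in $O((m+n)^3)$ operations.

*The systems (10).* We maintain an upper triangular matrix $Q$ with $Q^T(A_i\bullet A_j)_{ij}\,Q=I$. Bordering it for a new equation costs $O((m+n)^2)$. Then $\|\mathcal A^*Qx\|_F=\|x\|_2$ for all $x$, and $H':=Q^THQ$ satisfies

$$x^TH'x=\|R^T(\mathcal A^*Qx)R\|_F^2.$$

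By (14), $w_-^2I\preceq H'\preceq w_+^2I$. A pivot can only decrease this quadratic form, since $\|T\|_2\le1$. A new equation borders $H'$, and at most one equation is added between two systems. Thus Lemma 6.2 applies between consecutive restarts, with right-hand sides $c:=Q^Tr$. Products with $H'$ are formed from its three factors.

Given the resulting $x$ and the residual $v:=c-H'x$, define $\Delta\lambda$ and $F$ by

$$\Delta\lambda:=\frac{Qx}{2K},\qquad RFR^T:=\mathcal A^*Qv.$$

Since $\mathcal A\mathcal A^*Q=Q^{-T}$, the equation in (10) holds. From $x^TH'x=(2K\nu)^2$ we obtain $\|c\|_2\le2\|H'x\|_2\le4Kw_+\nu$. Therefore

$$\|F\|_F\le\|v\|_2/w_-\le4Kw_+\nu\,\xi/w_-=K\nu/2,$$

as required. These formulas also provide the implicit form of $X$.

*Total.* There are $O(\sqrt n\,L/\gamma)$ periods between restarts and $O(n^{3/2}L/\gamma+m)$ passes. By Lemma 6.2, the linear systems cost

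$$O\Big(\big(n^{3/2}L/\gamma+m\sqrt n\,L/\gamma\big)Lm^2\Big).$$

The restarts cost $O(\sqrt n\,(m+n)^3L/\gamma)$. The remaining work is $O(q(m+n)^2)$ per pass. Adding these bounds completes the proof. $\square$

## 7 Application to Max-Cut

The Max-Cut relaxation is (1) with $C$ equal to $-\frac14$ times the weighted Laplacian and with the root equations $X_{ii}=1$. A branching decision adds an equation $X_{ij}=1$ or $X_{ij}=-1$. Along a branch, the pairs $\{i,j\}$ form a forest, so $m\le2n-1$.

Assumption 6.1 holds with $p=2$. Assumption 2.1 holds with $\sigma=1$ and $\lambda_i^0=-1-\|C\|_F$. For a cutoff $U\le0$, this gives

$$L=O\Big(\log\frac{2n(1+\|C\|_F)}{\gamma\varepsilon}\Big).$$

In this application, the negative eigenvalues of $X$ have only a small effect on the bound.

**Corollary 7.1** *For any weighted graph on $n$ vertices and any adaptively chosen branch, Algorithm 5.2 settles or prunes all nodes, with probability at least $1-\beta$, in*

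$$O\big(n^{7/2}\gamma^{-1}L\,(L+\log(1/\beta))\big)$$

*operations. At each settled node, the exact optimal value $z^*$ of the relaxation satisfies*

$$b^T\lambda\le z^*\le b^T\lambda+\gamma(U-b^T\lambda)+4n\sqrt\varepsilon\sum_{i,j}|C_{ij}|.$$

**Proof.** The operation count is Theorem 6.3, and the lower bound is weak duality.

Let $v_1,\dots,v_n$ be Gram vectors of $X+\varepsilon I$. Then $\|v_i\|_2^2=1+\varepsilon$, and an equation $X_{ij}=\pm1$ gives $\|v_i\mp v_j\|_2^2=2\varepsilon$. In each tree of the forest, choose one vector and normalize it. Replace the other vectors of the tree by this one or its negative, as the equations prescribe. No vector moves by more than $n\sqrt{2\varepsilon}$. The new Gram matrix is feasible for the node, and each of its entries differs from that of $X$ by at most $4n\sqrt\varepsilon$. $\square$

Inequality cuts can be treated in the same framework. Suppose that at most $k$ cuts will be added and that their slacks are bounded by a known number $\Omega$. For each cut, reserve two further diagonal entries $s,s'$ with the root equation $s+s'=\Omega$. Giving this equation the multiplier $-1$ preserves Assumption 2.1(b). A cut $A\bullet X\le a$, chosen later, becomes the equation $A\bullet X+s=a$. The order of the program grows to $n+2k$. Triangle inequalities have bounded rank and bounded slack, so the operation count of Corollary 7.1 also covers $O(n)$ such cuts added one at a time.

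## 8 Final Remarks

We have shown that a warm start can remove the factor given by the number of nodes from the cost of a branch, whatever the size of the changes between the nodes. The results have several limitations.

First, they concern one branch. By copying the state at each node, a tree with $\ell$ leaves costs at most $\ell$ times our bounds, and we prove nothing better. There is a general obstacle here. The children $t_j=1$ of a node with constraints

$$\mathcal A(X)=\sum_jt_jb^j,\qquad\sum_jt_j=1,\qquad t\ge0$$

are programs with arbitrary right-hand sides $b^j$. A much smaller cost per leaf would therefore speed up every batch of programs with common matrices.

Second, the dependence on $\varepsilon$ is logarithmic, but the dependence on $1/\gamma$ is linear. This suits pruning decisions. It does not give the optimal value of every node to high accuracy.

Third, we have counted exact operations with classical matrix multiplication. With fast multiplication, one full Newton step for each of the $n$ Max-Cut nodes already costs asymptotically less than $n^{3.5}$, and we do not determine the best exponent in that model. Rounding errors have not been analyzed, the constants have not been tuned, and no numerical experiments were made.

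It remains open whether a Max-Cut branch can be processed in about $n^3$ operations, which would match the cost of writing down one matrix per node.
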